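# MINIMAX RISK OF THE CONDITIONAL MODE UNDER MIXED SMOOTHNESS, FOR EVERY LAW OF A FUNCTIONAL COVARIATE

Claude

*Autonomous unpublished manuscript*

Suppose that a conditional density and its second derivative in the response belong, as functions of the covariate, to a bounded convex symmetric class containing a nonzero constant. For every known law of the covariate, we prove that the minimax risk of a non-degenerate conditional mode at a given curve has order
$$n^{-1/5}\Big(\sum_{N\le n}N^{-3/4}\rho_N^{5/4}\Big)^{4/5},$$
where $\rho_N$ is the pointwise minimax risk of regression over the class. A similar formula holds for higher derivatives. The lower bound holds for independent data, and the upper bound under a polynomial $\alpha$-mixing condition with a bound on pair probabilities. In the local linear model with regularly varying small ball probability of order $h^\tau$, $0<\tau<\infty$, the rate is $n^{-2/\max(10,4+\tau)}$, with a logarithmic factor at $\tau=6$. The usual local linear estimator, under standard kernel and bandwidth conditions, cannot beat $n^{-2/(10+\tau)}$. For $\tau<6$ we construct an estimator that is asymptotically normal at the rate $n^{1/5}$.

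**Key words :** Functional data analysis; conditional mode; minimax lower bound; local linear method; mixed smoothness; asymptotic normality.

**2020 Mathematics Subject Classification :** 62G05, 62G20, 62C20, 62R10.

## 1. Introduction and Motivations

The conditional mode is one of the standard nonparametric predictors of a real response from a curve (see Ferraty and Vieu [13]). Its kernel estimator was studied for time series by Ezzahrioui and Ould-Saïd [12]. Demongeot *et al*. [7] introduced a local linear version, built on the smoother of Barrientos-Marin *et al*. [1], and Rachdi *et al*. [15] computed the quadratic error of the underlying density estimator. For $\alpha$-mixing data, Bouanani *et al*. [5] state a central limit theorem with normalization $(nh_H^3\phi(h_K))^{1/2}$, where $h_H$ and $h_K$ are the bandwidths and $\phi$ is the small ball probability. In this normalization, the cost of smoothing in the response is multiplied by the cost of localizing in the covariate. We ask how much of that product is unavoidable.

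Each of the two costs has been studied separately. Without a covariate, the minimax rate for the mode of a $p$ times differentiable density is $n^{-(p-1)/(2p+1)}$ (see Romano [17], Tsybakov [20], and Donoho and Liu [10]). For regression at a point, Gaïffas [14] obtained minimax rates under regularly varying and $\Gamma$-varying design densities, and Donoho [9] expressed the risk of a linear functional through a modulus of continuity. For conditional densities with Euclidean covariates, Efromovich [11] and Bertin *et al*. [2] found minimax rates over anisotropic classes.

The hypothesis of [5] is of another kind. It controls two derivatives in the covariate *of the second derivative in the response*, so it is a mixed smoothness condition. Such conditions underlie the sparse grids of Smolyak [19], and Cleanthous *et al*. [6] used them for Euclidean density estimation under $L^p$ loss. To our knowledge, the minimax risk of the conditional mode under this hypothesis has not been determined.

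We determine its order for an arbitrary covariate space, an arbitrary known covariate law, and an arbitrary bounded convex symmetric model, containing the constant $1$, for the effect of the covariate. The risk is an explicit transform of the sequence of regression risks, with constants that depend on none of these three objects (Theorem 1). It follows that the covariate leaves the rate unchanged if and only if a certain series converges. In a uniform version of the model of [5], this happens whenever $\phi$ is regularly varying with index in $(0,6)$ (Corollary 3). For every finite positive index, the estimator of [5] loses a power of $n$ (Theorem 4). For indices below six, a combination of local linear fits is asymptotically normal at the optimal rate (Theorem 5).

The estimators are constructed in Section 2. Section 3 contains the assumptions, the results and their proofs, and the technical lemmas are proved in Section 4.

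## 2. Construction of the Estimators

Let $Z_i=(X_i,Y_i)$ be a stationary process in $\mathfrak F\times\mathbb R$, where $\mathfrak F$ is a measurable space, and fix $x\in\mathfrak F$. We write $\mu$ for the law of $X$ and $\|\cdot\|$ for the norm of $L^2(\mu)$. Let $F(z,\cdot)$ be the conditional density of $Y$ given $X=z$, and put $f=F(x,\cdot)$. The target is the maximizer $\theta$ of $f$ on $S=[-1,1]$. For a fixed integer $p\ge2$, set
$$q=p-1,\qquad \gamma=\frac{p-1}{2p+1},\qquad \sigma=\frac1{1-\gamma}=\frac{2p+1}{p+2}.$$
The case of [5] is $p=2$, for which $\gamma=1/5$ and $\sigma=5/4$.

*The local linear estimator.* Suppose that $\mathfrak F$ carries a semi-metric $d$. Let $\beta,\delta$ be real measurable functions on $\mathfrak F$ with $\beta(x)=0$ and $|\delta|=d(x,\cdot)$. Put $B=\beta(X)$, $\phi(h)=\mathbb P(|\delta(X)|\le h)$ and $v_h(z)=(1,\beta(z)/h)^\top$. For a kernel $K$, define
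$$\widehat\Gamma_h=\frac1{n\phi(h)}\sum_{i=1}^nK\Big(\frac{\delta(X_i)}h\Big)v_h(X_i)v_h(X_i)^\top,\qquad \widehat\ell_h(z)=\frac{K(\delta(z)/h)}{\phi(h)}\,(1,0)\,\widehat\Gamma_h^{-1}v_h(z),$$
with $\widehat\ell_h=0$ if $\widehat\Gamma_h$ is singular. The factor $\phi(h)$ cancels in $\widehat\ell_h$. Replacing $\widehat\Gamma_h$ by $\Gamma_h=\mathbb E\widehat\Gamma_h$ defines $\ell_h$. For a distribution function $H$, the estimator $\widehat\theta$ of [5, 7] is the (smallest) maximizer on $S$ of
$$\widehat f(y)=\frac1{nh_H}\sum_{i=1}^n\widehat\ell_{h_K}(X_i)\,H'\Big(\frac{y-Y_i}{h_H}\Big).\tag{1}$$

*A multiscale estimator.* Following the sparse grid principle [19], we give each scale of the response its own covariate weights. Let $J$ be the largest integer with $2^J\le n^{1/(2p+1)}$, and let
$$b_j=2^{J-j}n^{-1/(2p+1)},\qquad j\ge0.$$
Then $1/2<b_0\le1$ and $b_J^q=n^{-\gamma}$. Fix a $C^\infty$ function $Q$ supported in $[-1/2,1/2]$, with integral one and vanishing moments of orders $1,\dots,p$. Put $\psi(s)=Q'(s)-Q'(s/2)/4$ and
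$$A_0(y)=b_0^{-2}Q'(y/b_0),\qquad A_j(y)=b_j^{-2}\psi(y/b_j)\quad(j\ge1),$$
so that $A_0+\dots+A_j=b_j^{-2}Q'(\cdot/b_j)$. Given weights $w_0,\dots,w_J$, we estimate $f'$ and $\theta$ by
$$D(y)=\frac1n\sum_{i=1}^n\sum_{j=0}^Jw_j(X_i)A_j(y-Y_i),\qquad \theta(D)=-1+\mathrm{Leb}\{y\in S:D(y)>0\}.\tag{2}$$
The second formula is the inversion by rearrangement used by Dette *et al*. [8].

*An explicit version.* For $\xi>0$ let $h_k=2^{-\xi k}$, and let $\widehat D$ be $D$ with $w_j=\widehat\ell_{h_{J-j}}$. Compute it separately on the first and on the last $\lfloor(n-\sqrt n)/2\rfloor$ observations, with this number in place of $n$, and call the results $\widehat D_1$ and $\widehat D_2$. Round $\theta(\widehat D_1)$ to a nearest point $\tilde\theta$ of $n^{-\gamma}\mathbb Z$. With $t_n=n^{-\gamma/2}$, set
$$\theta^*=\tilde\theta-\frac{t_n\widehat D_2(\tilde\theta)}{\widehat D_2(\tilde\theta+t_n)-\widehat D_2(\tilde\theta)},\tag{3}$$
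and $\theta^*=\tilde\theta$ if the denominator vanishes. This is Le Cam's discretized one-step construction (see [22], Section 5.7).

## 3. Main Results

### 3.1 *Assumptions and notations*

Let $\mathcal M$ be a convex symmetric set of measurable functions $m:\mathfrak F\to[-1,1]$ that contains the constant $1$. We use the following hypotheses.

**(A1)** $F$ is jointly measurable, each $F(z,\cdot)$ is $C^p$ on $[-2,2]$, and
$$\partial_y^lF(\cdot,y)\in L\mathcal M\quad\text{for all }|y|\le2\text{ and }l\in\{0,p\}.$$

**(A2)** $f''\le-\kappa$ on $S$, and $|\theta|\le1/2$.

**(A3)** For some $C_0\ge1$, $\epsilon\in(0,1]$ and $a>1+1/\epsilon$, the strong mixing coefficients satisfy $\alpha(k)\le C_0k^{-a}$, and
$$\mathbb P(Z_0\in E,\ Z_k\in E')\le C_0\{\mathbb P(Z_0\in E)\,\mathbb P(Z_0\in E')\}^{(1+\epsilon)/2}$$
for all $k\ge1$ and all measurable sets $E,E'$.

Let $g$ be the $\mathcal N(0,4)$ density. The constants $L$ and $\kappa>0$ are fixed so that $|g|,|g^{(p)}|\le L/2$ on $\mathbb R$ and $g''\le-2\kappa$ on $S$. We denote by $\mathcal C$ the set of $F$ satisfying (A1) and (A2).

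The *local linear model* is $\mathcal M=\mathcal M_\beta$, the set of measurable $m:\mathfrak F\to[-1,1]$ such that, for some $c_m\in[-1,1]$,
$$\big|\mathbb E[m(X)-m(x)\mid B]-c_mB\big|\le B^2\quad\text{a.s.}$$
The next hypothesis is not used in Theorem 1 or Proposition 2.

**(A4)**

(i) $\mathcal M=\mathcal M_\beta$, $\delta$ is a measurable function of $\beta$, and $C_1|\delta|\le|\beta|\le C_2|\delta|$ with $C_1>0$.

(ii) $\phi$ is regularly varying at zero with index $\tau\in(0,\infty)$.

(iii) $K$ is measurable, bounded, nonnegative, supported in $[-1,1]$, and bounded away from zero on $[-1/2,1/2]$.

The regression risk is
$$\rho_N=\inf_T\sup_{m\in\mathcal M}\mathbb E|T-m(x)|.$$
Here $T$ is based on $N$ independent pairs $(X_i,m(X_i)+e_i)$, with $X_i\sim\mu$ and independent standard normal errors $e_i$, and $T$ may depend on $\mu$. Finally, put
$$r_n=n^{-\gamma}\Big(\sum_{N=1}^n\frac{(N^\gamma\rho_N)^\sigma}{N}\Big)^{1/\sigma}.\tag{4}$$
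The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

### 3.2 *Comments on the assumptions*

Hypothesis (H2) of [5] asks that $s\mapsto\mathbb E[\partial_y^lF(X,y)-\partial_y^lF(x,y)\mid B=s]$ have a second derivative at zero for $l\in\{0,2\}$. With $p=2$ and $\mathcal M=\mathcal M_\beta$, (A1) is the corresponding Taylor bound, made uniform in $y$ and supplemented by boundedness and continuity of $\partial_y^lF$. Other admissible classes are Hölder balls for $d$, as in [13], and balls of bounded affine functionals.

Assumption (A3) is stronger than (H3)-(H4) of [5], where the pair bound is imposed only on balls and only $a>1$ is stated. It holds for independent data. By Hölder's inequality, the pair bound holds when the densities of $(Z_0,Z_k)$ with respect to the product of their marginals are bounded in $L^{2/(1-\epsilon)}$. No symmetry of the law of $B$ is required anywhere.

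***Theorem* 1** — *There are $c,C>0$, depending only on $p,L,\kappa,C_0,\epsilon,a$, such that the following holds for every $\mathfrak F$, $x$, $\mu$, $\mathcal M$ and $n\ge1$.*

*(a) For independent observations, every estimator $T$, even one that uses $\mu$, satisfies*
$$\sup_{F\in\mathcal C}\mathbb E|T-\theta|\ge c\,r_n.$$

*(b) There are deterministic weights $w_j$, depending on $\mu$ and $\mathcal M$, such that*
$$\mathbb E|\theta(D)-\theta|\le C\,r_n$$
*for every stationary process with covariate law $\mu$ that satisfies (A1)-(A3).*

*In particular, the minimax risk is $O(n^{-\gamma})$, as for an unconditional mode, if and only if*
$$\sum_{N\ge1}N^{-1}(N^\gamma\rho_N)^\sigma<\infty.\tag{5}$$

In the local linear model with independent data, $\mu$ need not be known.

***Proposition* 2** — *Let $\mathcal M=\mathcal M_\beta$ and let the observations be independent. There is an estimator, not depending on $\mu$, whose risk over $\mathcal C$ is at most $Cr_n$ for every $\mu$.*

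***Corollary* 3** — *Assume (A4), and let $\tau_*=6/(p-1)$.*

*(i) If $\tau<\tau_*$, then $r_n\asymp n^{-\gamma}$.*

*(ii) If $\tau>\tau_*$, then $r_n\asymp\rho_n$. This has order $n^{-2/(4+\tau)}$ when $\phi(h)\asymp h^\tau$.*

*(iii) If $\phi(h)\asymp h^{\tau_*}(\log(1/h))^{s}$, then (5) holds if and only if $s>(p+2)/(p-1)$. For $s=0$, we have $r_n\asymp n^{-\gamma}(\log n)^{1-\gamma}$. For $s=(p+2)/(p-1)$, we have $r_n\asymp n^{-\gamma}(\log\log n)^{1-\gamma}$.*

Condition (5) can also hold for infinite dimensional covariates. Let $\mathfrak F$ be the unit ball of $\ell^2$ and $\mathcal M=\{c_0+\langle v,\cdot\rangle:|c_0|+|v|_{\ell^2}\le1\}$. Let $X$ have centred uncorrelated coordinates with variances $\lambda_j\asymp j^{-\nu}$, $\nu>1$, and let $x_j^2\asymp\lambda_j$. Lemma 6 below and the Cauchy-Schwarz inequality, with its equality case, give
$$\rho_N^2\asymp\frac1N+\sum_j\frac{x_j^2}{1+N\lambda_j}\asymp N^{-1+1/\nu}.$$
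So (5) holds exactly when $\nu>(2p+1)/3$.

We now turn to the estimator (1), under the condition on $nh_H^3\phi(h_K)$ imposed in [5].

***Theorem* 4** — *Assume (A4), let $p\in\{2,3\}$, and let the observations be independent. Suppose that $H'$ is an even density, that $H''$ is bounded and Lipschitz, and that $\int(1+|t|)H''(t)^2dt<\infty$. Let $h_K,h_H\to0$ be deterministic, with $nh_H^3\phi(h_K)/\log n\to\infty$. Then, for some $c>0$,*
$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal C}\ \mathbb P\Big(|\widehat\theta-\theta|\ge c\max\big\{h_K^2,\ (n\phi(h_K))^{-\gamma}\big\}\Big)\ge\frac14.$$

When $\phi(h)\asymp h^\tau$, minimizing over $h_K$ gives the following comparison.

| | Lower bound for $\widehat\theta$ | Minimax rate, $\tau\neq\tau_*$ | Minimax rate, $\tau=\tau_*$ |
|---|---|---|---|
| $p=2$, $\tau_*=6$ | $n^{-2/(10+\tau)}$ | $n^{-2/\max(10,\,4+\tau)}$ | $n^{-1/5}(\log n)^{4/5}$ |
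| $p=3$, $\tau_*=3$ | $n^{-2/(7+\tau)}$ | $n^{-2/\max(7,\,4+\tau)}$ | $n^{-2/7}(\log n)^{5/7}$ |

Below the critical index, the small ball probability can be removed from the normalization of the central limit theorem. The estimator (3) then needs only an upper bound on $\tau$ smaller than $\tau_*$.

***Theorem* 5** — *Assume (A1)-(A4) with $\tau<6/(p-1)$, and let $(p-1)/2<\xi<3/\tau$. Then*
$$(n/2)^\gamma(\theta^*-\theta)\xrightarrow{D}\mathcal N\big(0,\ V/f''(\theta)^2\big),$$
*where*
$$V=\iint\Big(\sum_{k\ge0}4^{-k}\ell_{h_k}(z)\,\psi(2^{-k}s)\Big)^2F(z,\theta)\,ds\,\mu(dz)\in(0,\infty).$$

### 3.3 *Proof of Theorem 1*

We use the two-point bound in the following form (see [21], Chapter 2). If two laws of the data have Kullback divergence at most $1/2$ and parameter values $t_0,t_1$, then under one of them any estimator errs by at least $|t_1-t_0|/2$ with probability at least $1/4$.

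Define
$$\Omega(u)=\sup\{m(x):m\in\mathcal M,\ \|m\|\le u\},\qquad \operatorname{bias}(w)=\sup_{m\in\mathcal M}\Big|\int wm\,d\mu-m(x)\Big|.$$
The function $\Omega$ is nondecreasing, $\Omega(u)/u$ is nonincreasing, and $\min(u,1)\le\Omega(u)\le1$. In particular, $\Omega$ is continuous on $(0,\infty)$.

The proof rests on four lemmas. The first is the classical duality of [9]. The second is the key step: it provides one sequence $(u_j)$ that serves both the lower and the upper bound.

*Lemma* 6 — For every $u>0$ there is $w\in L^2(\mu)$ with $\operatorname{bias}(w)+u\|w\|\le\Omega(u)$. Moreover, $\rho_N\asymp\Omega(N^{-1/2})$ with absolute constants.

*Lemma* 7 — There are numbers $u_j>0$ such that, with constants depending only on $p$,
$$\sum_{j\ge0}b_j^q\,\Omega(u_j)\asymp r_n,\qquad n\sum_{j\ge0}b_j^{2p+1}u_j^2\le C,\qquad \frac1n\sum_{j\ge0}\frac{\Omega(u_j)^2}{b_j^3u_j^2}\le Cr_n^2.$$

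*Lemma* 8 — (i) There is a smooth $\Psi$, supported in $[-1,1]$ and with $\int\Psi=0$, such that for $v\in C^p[-2,2]$, $y\in S$ and $j\ge1$,
$$(A_j*v)(y)=b_j^q\int\Psi(s)\,v^{(p)}(y-b_js)\,ds.$$
Moreover, $\sum_{j\ge0}(A_j*v)(y)=v'(y)$.

(ii) Let $(d_j)$ be a positive geometric sequence with ratio $2$ or $1/2$. If $|G_j|\le\mathbf 1_{[-d_j,d_j]}$, then $\int(\sum_jc_jG_j)^2\le C\sum_jd_jc_j^2$ for all real $c_j$.

*Lemma* 9 — Assume (A3), and let $\zeta=(1+\epsilon)(a-1)/(2a)$, so that $\zeta>1/2$. If $\mathbb EU(Z_0)^2<\infty$, then
$$\sum_{k\ge1}|\operatorname{cov}(U(Z_0),U(Z_k))|\le C\Big(\int_0^\infty\mathbb P(|U(Z_0)|>t)^\zeta dt\Big)^2\le C\,\mathbb EU(Z_0)^2.$$

*Lower bound.* Choose $m_j\in\mathcal M$ with $\|m_j\|\le u_j$ and $m_j(x)\ge\Omega(u_j)/2$. By Lemma 7, there is a finite $J'$ with $\sum_{j\le J'}b_j^qm_j(x)\ge cr_n$. Let $G$ be an odd $C^\infty$ function supported in $[-1,1]$, with $G(t)=t$ on $[-1/2,1/2]$. For a small constant $\lambda>0$, set
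$$\Delta(z,y)=\sum_{j=0}^{J'}b_j^p\,m_j(z)\,G(y/b_j),\qquad F_0(z,y)=g(y),\qquad F_1=F_0+\lambda\Delta.$$

For $l\ge2$, the function $G^{(l)}(y/b_j)$ vanishes unless $b_j/2<|y|<b_j$. So at each $y$, at most one term contributes to $\partial_y^l\Delta$. For $l\le1$, the coefficients $b_j^{p-l}$ have sum at most $2$. Hence $\partial_y^l\Delta(\cdot,y)\in C\mathcal M$ for all $l\le p$ and all $y$. Also $\int\Delta(z,y)dy=0$, $g$ is bounded below on $S$, and $|g'(\pm1/2)|\ge\kappa$. Therefore $F_0,F_1\in\mathcal C$ when $\lambda$ is small.

The mode of $F_0$ is $0$. We have $\partial_yF_1(x,0)=\lambda\sum_{j\le J'}b_j^qm_j(x)\ge c\lambda r_n$ and $|\partial_y^2F_1|\le C$, so the mode of $F_1$ is at least $c\lambda r_n$. Bounding the Kullback divergence by the $\chi^2$ divergence and using Lemmas 8(ii) and 7, the divergence between the two samples is at most
$$Cn\lambda^2\iint\Delta^2\,dy\,d\mu\le Cn\lambda^2\sum_jb_j^{2p+1}u_j^2\le C\lambda^2.$$
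For small $\lambda$, the two-point bound gives (a).

*Upper bound.* Let the weights be deterministic, and put $w_j=0$ for $j>J$. Write
$$E_{j,l}(t)=\int w_j(z)\,\partial_y^lF(z,t)\,\mu(dz)-f^{(l)}(t).$$
By (A1), $|E_{j,l}|\le L\operatorname{bias}(w_j)$ on $[-2,2]$ for $l\in\{0,p\}$. By Lemma 8(i) and Fubini's theorem, for $y\in S$,
$$\mathbb ED(y)-f'(y)=(A_0*E_{0,0})(y)+\sum_{j\ge1}b_j^q\int\Psi(s)E_{j,p}(y-b_js)\,ds.\tag{6}$$
Next, $|A_j|\le Cb_j^{-2}\mathbf 1_{[-b_j,b_j]}$, and $F(z,t)\le L$ for $|t|\le2$. Lemmas 9 and 8(ii) thus give
$$\operatorname{var}D(y)\le\frac Cn\sum_{j\le J}b_j^{-3}\|w_j\|^2.\tag{7}$$
For $j\le J$, take the weight $w_j$ given by Lemma 6 at $u=u_j$. The terms $j>J$ of (6) are $O(n^{-\gamma})$, and $n^{-\gamma}\le Cr_n$ because $\rho_1\asymp1$. Lemma 7 now yields
$$\sup_{y\in S}\mathbb E(D(y)-f'(y))^2\le Cr_n^2.$$
By (A2), $f'(y)$ has the sign of $\theta-y$ on $S$, and $|f'(y)|\ge\kappa|y-\theta|$. Hence
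$$|\theta(D)-\theta|\le\mathrm{Leb}\{y\in S:|D(y)-f'(y)|\ge\kappa|y-\theta|\}.\tag{8}$$
By Chebyshev's inequality, the right side has mean at most $\int\min\{1,Cr_n^2/t^2\}dt\le Cr_n$. This proves (b), and (5) is read off from (4). □

### 3.4 *Proofs of Proposition 2 and Corollary 3*

For Proposition 2 we optimize the weights on the observed design, in the manner of Sacks and Ylvisaker [18]. Let $T(s)=\max(-1,\min(s,1))$, $B_i=\beta(X_i)$ and $T_i=T(B_i)$. For $\omega\in\mathbb R^n$ put
$$e(\omega)=\Big|\frac1n\sum_i\omega_i-1\Big|+\Big|\frac1n\sum_i\omega_iT_i\Big|+\frac1n\sum_i|\omega_i|T_i^2.$$
Every $m\in\mathcal M_\beta$ satisfies $|\mathbb E[m(X)\mid B]-m(x)-c_mT(B)|\le3T(B)^2$. Therefore
$$\Big|\frac1n\sum_i\omega_i\,\mathbb E[m(X_i)\mid B_i]-m(x)\Big|\le3e(\omega)\quad\text{a.s.}$$
In a fixed enumeration of the rational arrays $(\omega_{ji})$, $0\le j\le J$, $1\le i\le n$, choose the first that comes within $1/n$ of the infimum of
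$$\mathcal R=\sum_{j\le J}b_j^q\,e(\omega_j)+\Big(\frac1{n^2}\sum_{j\le J}b_j^{-3}\sum_i\omega_{ji}^2\Big)^{1/2}.$$
Use $\omega_{ji}$ in place of $w_j(X_i)$ in (2). Given $B_1,\dots,B_n$, the observations are independent and these weights are fixed. So the arguments for (6)-(8) bound the conditional risk by $C(\mathcal R+n^{-\gamma})$.

To bound $\mathbb E\mathcal R$, compare with $\omega_{ji}=\bar w_j(B_i)$, where $\bar w_j(B)=\mathbb E[w_j(X)\mid B]$ and $w_j$ is the weight of Theorem 1. The functions $1$, $T(\beta)$ and $T(\beta)^2\operatorname{sign}\bar w_j(\beta)$ belong to $\mathcal M_\beta$. Hence, for this choice,
$$\mathbb E\,e(\omega_j)\le3\Omega(u_j)+2\|w_j\|/\sqrt n.$$
Since also $\mathbb E\bar w_j(B)^2\le\|w_j\|^2$, the Cauchy-Schwarz inequality and Lemma 7 give $\mathbb E\mathcal R\le Cr_n$. □

From now on, constants may depend on the objects in (A4). We fix a smooth function $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$.

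*Lemma* 10 — Under (A4), uniformly in $0<h\le1$, the eigenvalues of $\Gamma_h$ lie in $[c,C]$, and
$$|\ell_h|\le\frac{C\,\mathbf 1\{|\delta|\le h\}}{\phi(h)},\qquad \operatorname{bias}(\ell_h)\le Ch^2,\qquad \Omega\big(h^2\phi(h)^{1/2}\big)\asymp h^2.$$

By asymptotic inversion ([4], Theorem 1.5.12), there is a regularly varying function $h(N)$ of index $-1/(4+\tau)$ with $Nh(N)^4\phi(h(N))\to1$. Lemmas 6 and 10 give $\rho_N\asymp h(N)^2$. Now $2/(4+\tau)>\gamma$ if and only if $\tau<\tau_*$, and in that case (5) holds. If $\tau>\tau_*$, Karamata's theorem shows that the sum in (4) has order $(n^\gamma\rho_n)^\sigma$. In case (iii), $N^\gamma\rho_N\asymp(\log N)^{-s\gamma}$, so the terms of (5) have order $N^{-1}(\log N)^{-s(p-1)/(p+2)}$. Corollary 3 follows. □

### 3.5 *Proof of Theorem 4*

Write $h=h_K$, $b=h_H$ and $N=n\phi(h)$, so that $N\to\infty$. By splitting the sequence, we may treat two cases separately.

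*Case 1 : $h^2\le N^{-\gamma}$.* Let $t=N^{-1/(2p+1)}$, $F_0(z,y)=g(y)$ and $F_1(z,y)=g(y)+\lambda t^pG(y/t)$. For small $\lambda$ both belong to $\mathcal C$, and their modes differ by at least $c\lambda N^{-\gamma}$. The estimator depends only on the pairs $(X_i,Y_i\mathbf 1\{|\delta(X_i)|\le h\})$. The divergence between the two joint laws of these pairs is at most $C\lambda^2Nt^{2p+1}=C\lambda^2$, and the two-point bound applies.

*Case 2 : $h^2>N^{-\gamma}$.* Since $\phi(h)\ge h^{\tau+1}$ for small $h$, we have $N\ge n^c$. We construct a perturbation that moves the true mode to the right but tilts $\widehat f$ to the left.

By Lemma 10, the upper left entry of $\Gamma_h^{-1}$ is bounded below and all its entries are bounded. So there is $\eta_1>0$ with $\ell_h\ge c/\phi(h)$ on $\{|\beta|\le\eta_1h\}$. For $0<\eta_2<\eta_1/2$ put
$$m_h=h^2\Big\{2\chi\Big(\frac{\beta}{\eta_2h}\Big)-\chi\Big(\frac{\beta}{\eta_1h}\Big)\Big\}.$$
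Then $m_h(x)=h^2$, $|m_h|\le h^2$ and $|m_h-m_h(x)|\le8\beta^2/\eta_2^2$, so $m_h\in C\mathcal M_\beta$. Moreover,
$$\int\ell_hm_h\,d\mu\le\frac{h^2}{\phi(h)}\Big\{C\phi\Big(\frac{\eta_2h}{C_1}\Big)-c\,\phi\Big(\frac{\eta_1h}{2C_2}\Big)\Big\},$$
with $c,C$ independent of $\eta_2$. As $\tau>0$, we can fix $\eta_2$ so small that this is at most $-ch^2$ for small $h$. By Chebyshev's inequality, with probability tending to one,
$$|\widehat\ell_h|\le\frac C{\phi(h)},\qquad \#\{i:|\delta(X_i)|\le h\}\le2N,\qquad \bar m:=\frac1n\sum_i\widehat\ell_h(X_i)m_h(X_i)\le-ch^2.\tag{9}$$
We condition on covariates satisfying (9).

For a small fixed $\lambda$, the function $F(z,y)=g(y)+\lambda m_h(z)G(y)$ belongs to $\mathcal C$. Its mode solves $g'(\theta)=-\lambda h^2$, so $\theta>0$ and $\theta\asymp h^2$. Independently for each $i$, take a maximal coupling of $Y_i\sim F(X_i,\cdot)$ with $Y_i^0\sim g$. Then
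$$\mathbb P(Y_i\ne Y_i^0,\ Y_i\in dt)+\mathbb P(Y_i\ne Y_i^0,\ Y_i^0\in dt)=\lambda|m_h(X_i)G(t)|\,dt\le Ch^2|t|\,dt.$$
Let $\widehat f_0$ be (1) computed from the $Y_i^0$, and put $R=(\widehat f-\widehat f_0)'$. Uniformly in $|y|\le2\theta$, for large $n$,
$$\mathbb ER(y)=\lambda\bar m\int H'(s)G'(y-bs)\,ds\le-ch^2,$$
$$\operatorname{var}R(y)\le\frac{Ch^2}{Nb^4}\int H''\Big(\frac{y-t}b\Big)^2|t|\,dt\le\frac{Ch^2(h^2+b)}{Nb^3}.$$
The independent summands of $R(y)$ are bounded by $C/(Nb^2)$. Bernstein's inequality gives
$$\mathbb P\big(R(y)>\tfrac12\mathbb ER(y)\big)\le\exp\big(-c\min\{Nb^3,\ Nb^2h^2\}\big).$$
By hypothesis, $Nb^3/\log n\to\infty$. Also $Nb^2h^2\ge N^{1/3-\gamma}\ge n^c$ eventually, because $\gamma\le2/7$. So this probability is smaller than every power of $1/n$. The Lipschitz constant of $R$ is at most $Cb^{-3}\le Cn$, and $h^2\ge1/n$. A union bound on a grid of mesh $n^{-3}$ therefore shows that, with probability tending to one, $\widehat f-\widehat f_0$ is strictly decreasing on $[-2\theta,2\theta]$.

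Let $I=[\theta/2,3\theta/2]$. Since $g$ and $H'$ are even, the processes $\widehat f_0(y)$ and $\widehat f_0(-y)$ have the same conditional law. Hence $\max_I\widehat f_0\le\max_{-I}\widehat f_0$ with probability at least $1/2$. When both events occur, $\max_I\widehat f<\max_{-I}\widehat f$, so $\widehat\theta\notin I$. Thus $\mathbb P(|\widehat\theta-\theta|\ge\theta/2)\ge1/2-o(1)$. □

### 3.6 *Proof of Theorem 5*

*Lemma* 11 — Under the assumptions of Theorem 5, we have $0<V<\infty$, and:

(i) there are events $\mathcal G_n$ with $\mathbb P(\mathcal G_n)\to1$ and $\sup_{y\in S}\mathbb E[(\widehat D(y)-f'(y))^2\mathbf 1_{\mathcal G_n}]\le Cn^{-2\gamma}$;

(ii) $n^\gamma(\widehat D(y_n)-f'(y_n))\xrightarrow{D}\mathcal N(0,V)$ for every deterministic sequence $y_n\to\theta$.

By (i) and (8), $\tilde\theta-\theta=O_P(n^{-\gamma})$. Let $\theta^*(y)$ denote (3) with $y$ in place of $\tilde\theta$. Fix $M$, and let $y_n$ be deterministic with $|y_n-\theta|\le Mn^{-\gamma}$. By (ii) and the continuity of $f''$,
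$$\widehat c:=\{\widehat D_2(y_n+t_n)-\widehat D_2(y_n)\}/t_n\xrightarrow{P}f''(\theta).$$
For some $\bar y_n$ between $y_n$ and $\theta$,
$$\theta^*(y_n)-\theta=(y_n-\theta)\Big(1-\frac{f''(\bar y_n)}{\widehat c}\Big)-\frac{\widehat D_2(y_n)-f'(y_n)}{\widehat c}.$$
So $(n/2)^\gamma(\theta^*(y_n)-\theta)$ has the announced limit. Since the sequence $y_n$ is arbitrary, the distribution functions converge uniformly over $|y-\theta|\le Mn^{-\gamma}$.

This interval contains at most $2M+1$ grid points. The two subsamples are at least $\sqrt n$ apart, so for each such point $y$ and each $t$,
$$\big|\mathbb P(\tilde\theta=y,\ \theta^*(y)\le t)-\mathbb P(\tilde\theta=y)\,\mathbb P(\theta^*(y)\le t)\big|\le\alpha(\lfloor\sqrt n\rfloor).$$
Summing over these points and letting first $n$ and then $M$ tend to infinity completes the proof. □

## 4. Appendix

PROOF OF LEMMA 6 : In $L^2(\mu)\times\mathbb R$, the convex set $\{(m,m(x)):m\in\mathcal M\}$ is disjoint from the open convex set $\{\|v\|<u\}\times(\Omega(u),\infty)$. By the Hahn-Banach theorem, there is $(w,t)\ne0$ with $t\ge0$ and
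$$t\,m(x)-\int wm\,d\mu\le t\,\Omega(u)-u\|w\|\qquad(m\in\mathcal M).$$
Taking $m=0$ shows that $t=0$ would force $w=0$. So we may take $t=1$, and the first assertion follows from the symmetry of $\mathcal M$.

Now let $u=N^{-1/2}$. The estimator $N^{-1}\sum_iw(X_i)(m(X_i)+e_i)$ has risk at most $\operatorname{bias}(w)+\sqrt2\,u\|w\|\le\sqrt2\,\Omega(u)$. If $\|m\|\le u$, the samples generated by $0$ and by $m$ have divergence $N\|m\|^2/2\le1/2$. The two-point bound gives $\rho_N\ge\Omega(u)/8$. □

PROOF OF LEMMA 7 : Note that $\gamma\sigma=\sigma-1=q/(q+3)\in(0,1)$. Put $\Phi(u)=\Omega(u)^\sigma u^{2-2\sigma}$ and $u_*=n^{-1/2}$, and define $r>0$ by
$$n^{\sigma-1}r^\sigma=\int_0^n\Omega(t^{-1/2})^\sigma t^{\sigma-2}dt=2\int_{u_*}^\infty\Phi(u)\frac{du}u.\tag{10}$$
The part of the first integral over $[N-1,N]$ has order $N^{\sigma-2}\Omega(N^{-1/2})^\sigma$. For $N=1$ this uses $\Omega=1$ on $[1,\infty)$. So $r\asymp r_n$ by Lemma 6. The monotonicity of $\Omega$ also gives $r\ge\Omega(u_*)$.

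The function $\Omega(u)/u^2$ decreases continuously and strictly from $\infty$ to $0$. Define $u_j$ by
$$\Omega(u_j)/u_j^2=n\,r\,b_j^{q+3},$$
and put $a_j=b_j^q\Omega(u_j)$. This definition gives the three identities
$$a_j=(nr)^{1-\sigma}\Phi(u_j),\qquad nb_j^{2p+1}u_j^2=\frac{a_j}r,\qquad \frac{\Omega(u_j)^2}{nb_j^3u_j^2}=ra_j.$$
It therefore suffices to show that $\sum_ja_j\asymp r$.

Multiplying $u$ by $t\ge1$ divides $\Omega(u)/u^2$ by a factor between $t$ and $t^2$. Hence
$$2^{(q+3)/2}\le u_{j+1}/u_j\le2^{q+3}.$$
For the same reason, $r\ge\Omega(u_*)$ and $b_0>1/2$ imply $u_0\le2^{q+3}u_*$. So the first index $j_0$ with $u_{j_0}\ge u_*$ satisfies $u_{j_0}\le2^{q+3}u_*$. Since $\Phi(tu)\asymp\Phi(u)$ for $1\le t\le2^{q+3}$, (10) yields
$$\sum_{j\ge j_0}a_j\asymp(nr)^{1-\sigma}\int_{u_*}^\infty\Phi(u)\frac{du}u=\frac r2.$$
Finally, $\sum_{j<j_0}a_j\le2\Omega(u_*)\le2r$. □

PROOF OF LEMMA 8 : The function $\psi$ is the derivative of $Q(s)-Q(s/2)/2$, so its moments of orders $0,\dots,p+1$ vanish. Hence $\psi=\Psi^{(p)}$ with $\Psi$ supported in $[-1,1]$ and $\int\Psi=0$. Integrating by parts $p$ times in $b_j^{-1}\int\psi(s)v(y-b_js)ds$ gives the first formula. The partial sums of $\sum_j(A_j*v)(y)$ equal $\int Q(s)v'(y-b_js)ds$, which tends to $v'(y)$.

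For (ii), we have $\int|G_jG_k|\le2\min(d_j,d_k)=2(d_jd_k)^{1/2}2^{-|j-k|/2}$. Now use $2|c_jc_k|(d_jd_k)^{1/2}\le d_jc_j^2+d_kc_k^2$ and sum the geometric series. □

PROOF OF LEMMA 9 : We decompose $U$ into level sets, as in the covariance inequalities of Rio [16]:
$$U=\int_0^\infty(\mathbf 1\{U>t\}-\mathbf 1\{U<-t\})\,dt.$$
Let $P_t=\mathbb P(|U(Z_0)|>t)$. By (A3), the covariance at lag $k$ between two of these indicators, at levels $t$ and $t'$, has modulus at most $C_0\min\{(P_tP_{t'})^{(1+\epsilon)/2},k^{-a}\}$. For $0\le v\le1$ we have $\sum_{k\ge1}\min(v,k^{-a})\le Cv^{1-1/a}$. So the sum over $k$ is at most $C(P_tP_{t'})^\zeta$, and integrating over $t,t'$ gives the first inequality. The second follows from $P_t\le\min\{1,\mathbb EU(Z_0)^2/t^2\}$ and $\zeta>1/2$. □

PROOF OF LEMMA 10 : The upper bound on $\Gamma_h$ is clear. Choose $t\in(0,1/4)$ with $C_2t\le C_1/8$. For small $h$, each of the sets
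$$\{|\delta|\le th\},\qquad\{h/4<|\delta|\le h/2\}$$
has probability at least $c\phi(h)$, and $K(\delta/h)\ge c$ on both. The values of $\beta/h$ on these two sets are bounded and at least $C_1/8$ apart. So for any $c_0,c_1$, we have $(c_0+c_1\beta/h)^2\ge c(c_0^2+c_1^2)$ throughout one of the two sets. This proves the lower eigenvalue bound for $h\le h_*$, say. For $h_*\le h\le1$, use the two sets associated with $h_*$. The bound on $|\ell_h|$ follows.

The variable $\ell_h(X)$ is a function of $B$, and it satisfies $\mathbb E\ell_h(X)=1$ and $\mathbb E[\ell_h(X)B]=0$. Hence $\operatorname{bias}(\ell_h)\le\mathbb E[|\ell_h(X)|B^2]\le Ch^2$.

Let $u=h^2\phi(h)^{1/2}$. Then $\Omega(u)\le\operatorname{bias}(\ell_h)+u\|\ell_h\|\le Ch^2$. Conversely, for small $c$, the function $ch^2\chi(\beta/(C_1h))$ belongs to $\mathcal M_\beta$, has norm at most $u$, and equals $ch^2$ at $x$. □

PROOF OF LEMMA 11 : Put $b=b_J$ and index the levels by $k=J-j$. Then $b_j=2^kb$, $b^q=n^{-\gamma}$ and $nb^3=n^{2\gamma}$. By the choice of $\xi$ and regular variation,
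$$\sum_{k\ge0}2^{kq}h_k^2<\infty,\qquad\sum_{k\ge0}\{8^k\phi(h_k)\}^{-1/2}<\infty.\tag{11}$$
Let $D$ be (2) with the deterministic weights $w_{J-k}=\ell_{h_k}$. By (6), (7), (11) and Lemma 10,
$$\sup_{y\in S}\mathbb E(D(y)-f'(y))^2\le Cn^{-2\gamma}.$$
The lemma is then a consequence of three claims.

*Claim 1 :* There are events $\mathcal G_n$ with $\mathbb P(\mathcal G_n)\to1$ such that, uniformly in $y\in S$, the variable $(\widehat D(y)-D(y))\mathbf 1_{\mathcal G_n}$ is $O(n^{-\gamma})$ in $L^2$ and $o(n^{-\gamma})$ in $L^1$.

*Claim 2 :* $\mathbb ED(y)-f'(y)=o(n^{-\gamma})$ uniformly in $y\in S$.

*Claim 3 :* $n^\gamma(D(y_n)-\mathbb ED(y_n))\xrightarrow{D}\mathcal N(0,V)$, and $0<V<\infty$.

PROOF OF CLAIM 1 : For $0\le k\le J$ let $s_k=n^{-\gamma}\{8^k\phi(h_k)\}^{-1/2}$ and
$$\Xi_k=\frac1{n\phi(h_k)}\sum_iK\Big(\frac{\delta(X_i)}{h_k}\Big)v_{h_k}(X_i)A_{J-k}(y-Y_i).$$
Then $\widehat D(y)-D(y)=\sum_k(1,0)(\widehat\Gamma_{h_k}^{-1}-\Gamma_{h_k}^{-1})\Xi_k$. Write $|\cdot|$ for Euclidean and operator norms. Lemmas 8(i) and 9 give
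$$|\mathbb E\Xi_k|\le C,\qquad\mathbb E|\Xi_k-\mathbb E\Xi_k|^2\le Cs_k^2,\qquad\mathbb E|\widehat\Gamma_{h_k}-\Gamma_{h_k}|^2\le\frac C{n\phi(h_k)}=Cs_k^2(2^kb)^3.$$
Let $\mathcal G_n$ be the event that, for all $k\le J$, $|\widehat\Gamma_{h_k}-\Gamma_{h_k}|$ is at most half the lower eigenvalue bound of Lemma 10. Then $\mathbb P(\mathcal G_n^c)\le C\sum_ks_k^2\to0$. On $\mathcal G_n$,
$$|\widehat D(y)-D(y)|\le C\sum_k|\widehat\Gamma_{h_k}-\Gamma_{h_k}|\,|\Xi_k|\le C\sum_k\big(|\widehat\Gamma_{h_k}-\Gamma_{h_k}|+|\Xi_k-\mathbb E\Xi_k|\big).$$
The last sum has $L^2$ norm at most $C\sum_ks_k\le Cn^{-\gamma}$. By the Cauchy-Schwarz inequality, the middle sum has mean at most $C\sum_{k\le J}s_k(2^kb)^{3/2}$. Here $2^kb\le1$, and $2^kb\to0$ for each fixed $k$. So this mean is $o(n^{-\gamma})$ by (11) and dominated convergence.

PROOF OF CLAIM 2 : The first term in (6) is $O(h_J^2)=O(b^{2\xi})=o(b^q)$. For a fixed $k\in\mathbb Z$, the function $E_{J-k,p}$ does not depend on $n$, and it is continuous on $[-2,2]$ by (A1) and dominated convergence. Since $\int\Psi=0$, the corresponding term of (6) is $o(b^q)$ uniformly in $y$. It is bounded by $Cb^q2^{kq}h_k^2$ if $k\ge0$, and by $Cb^q2^{kq}$ if $k<0$. These bounds are summable by (11), and the claim follows.

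PROOF OF CLAIM 3 : Put
$$W_M(z,s)=\sum_{k=0}^M4^{-k}\ell_{h_k}(z)\psi(2^{-k}s),\qquad V_M=\iint W_M^2\,F(z,\theta)\,ds\,\mu(dz).$$
By Lemma 8(ii) and (11), $W_M$ converges in $L^2(\mu\otimes ds)$, so $V_M\to V<\infty$. By (7), the levels $k>M$ contribute to $n^\gamma D(y_n)$ a term of variance at most $C\sum_{k>M}\{8^k\phi(h_k)\}^{-1}$. This tends to zero as $M\to\infty$, uniformly in $n$. By the usual approximation argument ([3], Theorem 3.2), it suffices to prove, for fixed $M$, that
$$(nb)^{-1/2}\sum_{i=1}^n(U_i-\mathbb EU_i)\xrightarrow{D}\mathcal N(0,V_M),\qquad U_i=W_M\Big(X_i,\frac{y_n-Y_i}b\Big).\tag{12}$$

The $U_i$ are uniformly bounded, and $\mathbb P(U_i\ne0)\le Cb$. A change of variable and dominated convergence give $\operatorname{var}(U_i)/b\to V_M$. By Lemma 9, $\sum_{k\ge1}|\operatorname{cov}(U_0,U_k)|\le Cb^{2\zeta}=o(b)$. So a sum of the $U_i$ over any set of $N$ indices has variance $Nb(V_M+o(1))$, uniformly in the set.

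Split $\{1,\dots,n\}$ into alternating long and short blocks, of lengths
$$N_1=\lfloor(nb)^{1/2}/\log n\rfloor,\qquad N_2=\lfloor N_1/\log n\rfloor.$$
The short blocks and the final incomplete block contain $o(n)$ indices, so they are negligible in (12). By the inequality of Volkonskii and Rozanov [23], the characteristic function of the sum of the long blocks differs from the product of their characteristic functions by at most $16(n/N_1)\alpha(N_2)$. This tends to zero because $(nb)^{1/2}\ge n^{2/5}$ and $a>2$. Each normalized long block sum is bounded by $C/\log n$, and their variances add up to $V_M+o(1)$. The Lindeberg-Feller theorem gives (12).

It remains to show that $V>0$. For almost every $z$ we have $\delta(z)\ne0$, so only finitely many $\ell_{h_k}(z)$ are nonzero. The functions $\psi(2^{-k}\cdot)$ are linearly independent, since their supports have different radii. Thus $V=0$ would force $\ell_{h_k}F(\cdot,\theta)=0$ almost everywhere, for every $k$. But Lemma 10 gives $\int\ell_{h_k}F(\cdot,\theta)\,d\mu\to f(\theta)$, and $f(\theta)>0$ by (A2). □

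## REFERENCES

1. J. Barrientos-Marin, F. Ferraty, and P. Vieu, Locally modelled regression and functional data, *J. Nonparametr. Statist.*, **22** (2010), 617-632.

2. K. Bertin, C. Lacour, and V. Rivoirard, Adaptive pointwise estimation of conditional density function, *Ann. Inst. H. Poincaré Probab. Statist.*, **52** (2016), 939-980.

3. P. Billingsley, *Convergence of probability measures*, 2nd ed., Wiley, New York, (1999).

4. N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular variation*, Cambridge University Press, (1987).

5. O. Bouanani, S. Rahmani, A. Laksaci, and M. Rachdi, Asymptotic normality of conditional mode estimation for functional dependent data, *Indian J. Pure Appl. Math.*, **51** (2020), 465-481.

6. G. Cleanthous, A. G. Georgiadis, and E. Porcu, Minimax density estimation on Sobolev spaces with dominating mixed smoothness, arXiv:1906.06835, (2019).

7. J. Demongeot, A. Laksaci, F. Madani, and M. Rachdi, Functional data: Local linear estimation of the conditional density and its application, *Statistics*, **47** (2013), 26-44.

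8. H. Dette, N. Neumeyer, and K. F. Pilz, A simple nonparametric estimator of a strictly monotone regression function, *Bernoulli*, **12** (2006), 469-490.

9. D. L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.*, **22** (1994), 238-270.

10. D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, II, *Ann. Statist.*, **19** (1991), 633-667.

11. S. Efromovich, Conditional density estimation in a regression setting, *Ann. Statist.*, **35** (2007), 2504-2535.

12. M. Ezzahrioui and E. Ould-Saïd, Some asymptotic results of a non-parametric conditional mode estimator for functional time-series data, *Statistica Neerlandica*, **64** (2010), 171-201.

13. F. Ferraty and P. Vieu, *Nonparametric functional data analysis: Theory and practice*, Springer, New York, (2006).

14. S. Gaïffas, Convergence rates for pointwise curve estimation with a degenerate design, *Math. Methods Statist.*, **14** (2005), 1-27.

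15. M. Rachdi, A. Laksaci, J. Demongeot, A. Abdali, and F. Madani, Theoretical and practical aspects of the quadratic error in the local linear estimation of the conditional density for functional data, *Comput. Statist. Data Anal.*, **73** (2014), 53-68.

16. E. Rio, *Asymptotic theory of weakly dependent random processes*, Springer, Berlin, (2017).

17. J. P. Romano, On weak convergence and optimality of kernel density estimates of the mode, *Ann. Statist.*, **16** (1988), 629-647.

18. J. Sacks and D. Ylvisaker, Linear estimation for approximately linear models, *Ann. Statist.*, **6** (1978), 1122-1137.

19. S. A. Smolyak, Quadrature and interpolation formulas for tensor products of certain classes of functions, *Dokl. Akad. Nauk SSSR*, **148** (1963), 1042-1045.

20. A. B. Tsybakov, Recursive estimation of the mode of a multivariate distribution, *Problems Inform. Transmission*, **26** (1990), 31-37.

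21. A. B. Tsybakov, *Introduction to nonparametric estimation*, Springer, New York, (2009).

22. A. W. van der Vaart, *Asymptotic statistics*, Cambridge University Press, (1998).

23. V. A. Volkonskii and Yu. A. Rozanov, Some limit theorems for random functions, I, *Theory Probab. Appl.*, **4** (1959), 178-197.
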